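# Path Counting Determines the Limits of Learning Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that one graph parameter locates the limit of structure learning for ferromagnetic Ising models, on every graph class closed under relabeling and edge deletion. The parameter, $\mu$, is the exponential growth rate of the number of paths between two vertices. For edge weight $\lambda\le 10^{-3}/\mu$, the sample complexity on $p$ vertices is $\Theta(\lambda^{-2}\log p)$, whatever the degrees. For every $\lambda$, it is at least of order $\lambda^{-2}e^{\Omega(\lambda\mu)}$. Earlier lower bounds needed cliques or many short node disjoint paths; here the paths may be long and may overlap arbitrarily. The main step is a converse to Fisher's 1967 bound of correlations by self-avoiding paths. It holds for every finite ferromagnet, and its loss in the couplings vanishes as the largest correlation tends to zero. We deduce new thresholds for girth bounded and path restricted graphs, and a lower bound for exchangeable random graphs.

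## 1 Introduction

An Ising model encodes the dependencies among binary variables by a graph, and a basic statistical task is to recover this graph from independent samples. Weak edges are hard to detect. Strong edges force some variables to agree almost always, which also hides the graph. Given a class of graphs, one would like to know at which edge weight the second effect sets in, and which feature of the class is responsible.

So far this has been answered one class at a time. Santhanam and Wainwright [21] treated degree bounded and edge bounded graphs using cliques. Shanmugam, Tandon, Dimakis and Ravikumar [22] replaced cliques by pairs of nodes joined by many short node disjoint paths, and obtained lower bounds for several more classes. Their criterion is sufficient for hardness, but we shall see that it can miss the threshold by a polynomial factor. The general upper bounds [5, 18, 23] are exponential in the edge weight times the maximum degree, which is far from necessary on a star. Results beyond this regime use further assumptions, such as local separation [3] or random couplings [13].

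We show that the deciding feature is the number of paths, with no condition on length or disjointness. In one direction this rests on Fisher's inequality [11]: the correlation of two spins is at most the generating function of the paths joining them (see also [20]). Our main theorem reverses that inequality on every finite weighted graph, after a rescaling of the couplings that depends only on the largest correlation. From it and its proof we obtain the learning threshold of every monotone class, up to universal constants.

To our knowledge, matching lower bounds on correlations were known only under structural hypotheses, for example on trees [19] or through reflection positivity [12]. The closest results on general graphs concern percolation. Easo, Severo and Tassion [9] reverse the Peierls argument, which counts cutsets. Hartarsky, Severo and Teixeira [17] bound connection probabilities from below under an isoperimetric assumption. Christoph, Morawski and Wigderson [7] relate large components to the spectral radius. The spectral radius does not govern pairwise correlations: a star has spectral radius $\sqrt{p-1}$, while $\mu=1$.

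## 2 Preliminaries and Definitions

**Notation:** $V=[p]$, logarithms are natural, and $\Delta$ denotes symmetric difference. Paths never repeat a vertex.

For couplings $J_e\ge0$ on the pairs of $V$, the Ising model gives $x\in\{\pm1\}^V$ probability proportional to $\exp(\sum_{u<v}J_{uv}x_ux_v)$. We write $\langle\cdot\rangle_J$ for its expectation, and $\langle\cdot\rangle_{S,J}$ when only the couplings inside $S$ are kept. We drop $J$ when it is clear. Put
$$\rho(J)=\max_{u\ne v}\langle x_ux_v\rangle_J<1,\qquad W_J(u,v)=\sum_{\omega:u\to v}J^\omega,\qquad J^\omega=\prod_{e\in\omega}J_e,$$
where the sum runs over paths from $u$ to $v$.

The learning problem is that of [22]. A graph $G=(V,E)$ and a known weight $\lambda>0$ define the distribution $f_G$ with $J=\lambda\mathbf 1_E$. The sample complexity $n^*(\mathcal G,\lambda)$ is the least $n$ for which some estimator recovers every $G\in\mathcal G$ from $n$ independent samples with error probability at most $1/4$. Running time is not restricted. For a random graph, $p_{\rm avg}$ is the error probability averaged over the graph.

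**Definition 1.** Let $N_\ell(u,v)$ be the number of paths of length $\ell$ from $u$ to $v$ in $G$. The *path growth rate* $\mu(G)$ is the solution of
$$\max_{u\ne v}\sum_{\ell\ge1}N_\ell(u,v)\,\mu^{-\ell}=1,$$
and is $0$ if $G$ has no edges. For a class, $\mu(\mathcal G)=\max_{G\in\mathcal G}\mu(G)$.

Deleting edges cannot increase $\mu$, and
$$\max_{u\neq v,\,\ell}N_\ell(u,v)^{1/\ell}\le\mu(G)\le2\max_{u\neq v,\,\ell}N_\ell(u,v)^{1/\ell}.\tag{1}$$

**Definition 2.** A class on $[p]$ is *monotone* if it is closed under permuting vertices and deleting edges. To exclude matchings, we also require it to contain a path with two edges.

Section 3 collects standard tools. Section 4 relates path counts to correlation and to KL-divergence. Sections 5 and 6 treat deterministic classes and random graphs. All proofs are in the appendices.

## 3 Graphical Representations and Other Tools

By Griffiths' inequalities [14], $\langle x_ux_v\rangle_J$ is nonnegative and nondecreasing in $J$. Fisher's inequality [11] states that
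$$\langle x_ux_v\rangle_J\le W_{\tanh J}(u,v)\le W_J(u,v).\tag{2}$$

**Currents.** A current $\mathbf n$ on $S$ places $\mathbf n_e\in\{0,1,\dots\}$ parallel *links* on each pair $e\subseteq S$. Its weight is $w_J(\mathbf n)=\prod_eJ_e^{\mathbf n_e}/\mathbf n_e!$, its number of links is $|\mathbf n|$, and its set of odd-degree vertices (sources) is $\partial\mathbf n$. As a source set, $uv$ means $\{u\}\Delta\{v\}$. Summing over currents on $S$, let $Z_S=\sum_{\partial\mathbf n=\emptyset}w(\mathbf n)$ and $Z=Z_V$. Then $\sum_{\partial\mathbf n=uv}w(\mathbf n)=Z_S\langle x_ux_v\rangle_S$.

The switching lemma [1], [2, Lemma 2.2] says that for $\mathbf n_1$ on $V$, $\mathbf n_2$ on $S$, $u,v\in S$ and $A\subseteq V$,
$$\sum_{\substack{\partial\mathbf n_1=A\\ \partial\mathbf n_2=\emptyset}}w(\mathbf n_1)w(\mathbf n_2)\,\mathbf 1[u\leftrightarrow v\text{ within }S\text{ in }\mathbf n_1+\mathbf n_2]=\sum_{\substack{\partial\mathbf n_1=A\Delta uv\\ \partial\mathbf n_2=uv}}w(\mathbf n_1)w(\mathbf n_2).\tag{3}$$

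**Random clusters** (see [15]). Let $k_T(\mathbf n)$ count the components of $\mathbf n$ that do not meet $T$. On all currents on $V$, define the probability measure
$$Q^T_J(\mathbf n)\propto w_{2J}(\mathbf n)\,2^{k_T(\mathbf n)}.$$
Its occupied pairs form the random cluster model wired on $T$. The function $k_T$ is supermodular, so $Q^T_J$ satisfies the FKG inequality. Giving independent uniform signs to the components of $\mathbf n\sim Q_J^\emptyset$ produces the Ising model.

Let $\mathbb P_t$ be the percolation that opens each edge of $G$ independently with probability $1-e^{-t}$. We call $t$ its *rate*. The standard comparison inequalities give, for $J=\lambda\mathbf 1_E$,
$$\mathbb P_\lambda(u\leftrightarrow v)\le\langle x_ux_v\rangle\le\mathbb P_{2\lambda}(u\leftrightarrow v).\tag{4}$$
Rates add under independent unions. Hence, for every $t>0$,
$$1-\langle x_ux_v\rangle\le\big(1-\mathbb P_t(u\leftrightarrow v)\big)^{\lfloor\lambda/t\rfloor}.\tag{5}$$

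**Flows.** For $A\subseteq T$, let $K_A(\mathbf n)$ be the least number of links whose removal separates $A$ from $T\setminus A$. We write $K_a$ for $K_{\{a\}}$.

**Lemma 1** (Lovász, Cherkassky [6]). *One can put nonnegative weights on the paths joining distinct vertices of $T$ so that each pair $e$ carries weight at most $\mathbf n_e$, and the total weight is $\frac12\sum_{a\in T}K_a(\mathbf n)$.*

**Testing.** As in [21, 22], if $\delta=\mathbf 1_{E'}-\mathbf 1_E$, the KL-divergences satisfy
$$D(f_G\|f_{G'})+D(f_{G'}\|f_G)=\lambda\sum_{u<v}\delta_{uv}\big(\mathbb E_{G'}[x_ux_v]-\mathbb E_G[x_ux_v]\big).\tag{6}$$
We use the following standard variant of Fano's lemma.

**Lemma 2.** *If $G_0,\dots,G_m\in\mathcal G$ are distinct, $m\ge1$, and $D(f_{G_i}\|f_{G_0})\le\kappa$ for all $i$, then $n^*(\mathcal G,\lambda)\ge\log(4m)/(4\kappa)$.*

## 4 Path Counts Governing Correlation

### 4.1 Many Paths Force Large Correlation

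**Theorem 1** (Converse to Fisher's inequality). *Let $J\ge0$ be arbitrary couplings on a finite set, let $\rho=\rho(J)$, and put*
$$\alpha=\exp\Big(-6\Big(\frac{\rho}{1-\rho}\Big)^{1/4}\Big).$$
*Then for all $u\ne v$,*
$$W_{\alpha J}(u,v)\le\langle x_ux_v\rangle_J\le W_J(u,v).$$

Apart from $\rho$, no feature of the graph enters $\alpha$, and $\alpha\to1$ as $\rho\to0$.

**Corollary 1.** *Let $G$ have an edge, and put $s=\lambda\mu(G)$ and $\rho=\rho(\lambda\mathbf 1_E)$.*

1. *If $s\le1$, then $\rho\le s$.*
2. *If $s>1$, then $\rho/(1-\rho)\ge(\frac16\log s)^4$.*
3. *Some pair $a\ne b$ has $\mathbb P_{1000/\mu(G)}(a\leftrightarrow b)\ge\frac12$. This pair satisfies $1-\langle x_ax_b\rangle\le2^{-\lfloor s/1000\rfloor}$ for every $\lambda$.*

The pair $(a,b)$ need not be the pair joined by the most paths.

**Remark 1.** The location $s=1$ is exact. Suppose a sequence of graphs has $\max_{u\ne v}N_\ell(u,v)=o(\mu^\ell)$ for each fixed $\ell$. For $s<1$, (2) gives $\rho\le s^L+o(1)$ for every $L$. Thus $\rho\to0$ for fixed $s<1$, while $\rho$ stays bounded away from zero for fixed $s>1$.

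**Remark 2.** A union bound gives $\mathbb P_t(u\leftrightarrow v)\le t\mu$ when $t\mu\le1$. Together with part 3, this shows that simulating percolation estimates $\mu(G)$ within a constant factor in polynomial time.

### 4.2 Few Paths Force Large Divergence

Both Theorem 1 and our upper bounds rest on one fact: in any set of spins, some spin is cheap to flip.

**Definition 3.** For $A\subseteq T\subseteq V$, the *flip cost* of $A$ is
$$F^T_J(A)=\log\frac{\Pr_J(x\equiv+1\text{ on }T)}{\Pr_J(x\equiv-1\text{ on }A,\ x\equiv+1\text{ on }T\setminus A)}.$$
The spins outside $T$ are summed out.

**Lemma 3.** *For all $J\ge0$, $\varepsilon>0$ and $|T|\ge2$,*
$$\frac1{|T|}\sum_{a\in T}F^T_{e^{-2\varepsilon}J}(a)\le\frac{4\log2}{(1-\rho(J))\,\varepsilon\,(e^\varepsilon-1)}.$$

Graphs that differ in one edge have divergence at most $\lambda\tanh\lambda$ [22]. Lemma 3 yields a converse in which every differing edge contributes.

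**Theorem 2.** *If $\lambda\mu(G)\le10^{-3}$ and $\lambda\mu(G')\le10^{-3}$, then*
$$D(f_G\|f_{G'})\ge\frac{\lambda^2}{32}\,|E\Delta E'|.$$

### 4.3 Proof Outline

The proof of Theorem 1 has four steps.

1. By an entropy bound, the minus spins of a typical sample on $T$ have flip cost $O(|T|)$.
2. If single spins were all costly to flip, the random cluster model would carry a large flow between the vertices of $T$. A typical sample separates a constant fraction of this flow, contradicting step 1. This gives Lemma 3.
3. Apply Lemma 3 repeatedly to the vertex set of a path $\omega$. It follows that a sourceless current contains few connections between different vertices of $\omega$.
4. Extract a random path from each current with sources $u,v$. By step 3, each $\omega$ is extracted with total weight at least $Z\,(\alpha J)^\omega$.

## 5 Application to Deterministic Graph Classes

**Theorem 3.** *Let $\mathcal G$ be any monotone class on $p$ vertices, and let $\mu=\mu(\mathcal G)$.*

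1. *If $\lambda\mu\le10^{-3}$, then $n^*(\mathcal G,\lambda)\le\lceil4096\,\lambda^{-2}\log(2p)\rceil$.*
2. *For every $\lambda>0$,*
$$n^*(\mathcal G,\lambda)\ge\max\Big\{\frac{\log p}{2\lambda^2},\ \frac{e^{\lambda\mu/10^5}}{6\lambda^2}\Big\}.$$
3. *If a member of $\mathcal G$ contains $m$ vertex disjoint copies of a graph $H$ of maximum degree at least $2$, then for every $\lambda>0$,*
$$n^*(\mathcal G,\lambda)\ge\frac{e^{\lambda\mu(H)/10^5}}{8\lambda^2}\log(4m).$$

So the sample complexity is $\Theta(\lambda^{-2}\log p)$ up to weight of order $1/\mu$, and beyond that it is at least exponential in $\lambda\mu$. We call $1/\mu$ the *threshold* of the class. It also determines the sample complexity at the most favorable weight.

**Corollary 2.** *For every monotone class, $\inf_\lambda n^*(\mathcal G,\lambda)$ is $O(\mu^2\log p)$ and $\Omega(\mu^2\log p/(2+\log\log p)^2)$. It is $\Theta(\mu^2\log p)$ if part 3 applies with $m=p^{\Omega(1)}$ and $\mu(H)=\Omega(\mu)$.*

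Treating a new class now only requires an estimate of $\mu$.

**Lemma 4.** *If $G$ has average degree $\bar d$ and adjacency matrix $A_G$, then $\bar d/6\le\mu(G)\le2\|A_G\|$.*

### 5.1 Path Restricted Graphs

The class $\mathcal G_{p,\eta}$ allows at most $\eta$ paths between any two vertices. The class $\mathcal G_{p,\eta,\gamma}$ allows at most $\eta$ such paths of length at most $\gamma$.

**Corollary 3.** *For $4\le\eta\le p$, $\mu(\mathcal G_{p,\eta})=\Theta(\sqrt\eta)$. For fixed $\eta\ge1$ and $\gamma\in\{2,3,5\}$, $\mu(\mathcal G_{p,\eta,\gamma})=\Theta(p^{1/\gamma})$.*

For the first class, the scaling $\lambda=O(1/\sqrt\eta)$ required in [22] is therefore also sufficient, with a small enough constant. This holds although degrees can reach $p-1$. For the second class, the disjoint paths of [22] create hardness only from weight $p^{-1/(\gamma+1)}$ on. The true threshold is $p^{-1/\gamma}$.

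### 5.2 Girth Bounded Graphs

Let $\mathcal G_{p,g,d}$ consist of the graphs with girth at least $g$ and maximum degree at most $d$.

**Corollary 4.** *If $d,g\ge3$ and $p\ge d^{2g}$, then $\mu(\mathcal G_{p,g,d})=\Theta(d)$, and*
$$n^*(\mathcal G_{p,g,d},\lambda)\ge\frac{e^{\lambda d/(6\cdot10^5)}}{16\lambda^2}\log p .$$

The corresponding exponent in [22] is of order $d\lambda^{g-1}$ for small $\lambda$. In fact, throughout this range, the girth changes neither the order of the threshold nor the order of the exponent.

### 5.3 Degree Bounded, Edge Bounded and Planar Graphs

**Corollary 5.** *The path growth rate is $\Theta(d)$ for graphs of maximum degree at most $d$, where $2\le d<p$. It is $\Theta(\sqrt k)$ for graphs with at most $k$ edges, where $2\le k\le\binom p2$. It is $\Theta(\sqrt p)$ for planar graphs.*

The first two thresholds agree with [21]. For maximum degree $d$, $e^{O(\lambda d)}\mathrm{poly}(d,1/\lambda)\log p$ samples suffice [18, 23]. So the exponent in Theorem 3 has the best order possible in terms of $\lambda\mu$.

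## 6 Exchangeable Random Graphs

Hardness persists when the graph is known up to isomorphism. Call two vertices *twins* if exchanging them is an automorphism.

**Theorem 4.** *Let the law of $G$ be invariant under permutations of $[p]$, and let $\mu_0>0$. Let $\mathcal A$ be the event that $\mu(G)\ge\mu_0$ and $G$ has no twins of degree at least $\mu_0/1500$. Every estimator using $n$ samples has*
$$p_{\rm avg}\ge\tfrac12\Pr(\mathcal A)\big(1-n\,2^{-\lfloor\lambda\mu_0/1000\rfloor}\big).$$

Some condition on twins is needed, since a complete graph is determined by its isomorphism type. The theorem applies to random regular graphs, to Chung–Lu graphs with i.i.d. weights, and to small-world graphs with random labels. We illustrate it on Erdős–Rényi graphs.

**Corollary 6.** *Let $G\sim G(p,c/p)$ with $3\log p\le c\le p/2$, and let $p\to\infty$.*

1. *If $\lambda\le1/(6000c)$, then $O(\lambda^{-2}\log p)$ samples give $p_{\rm avg}\to0$.*
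2. *For every $\lambda$, achieving $p_{\rm avg}\le1/4$ requires $n\ge\frac15\,2^{\lambda c/7000}$.*

The exponential bound of [22] needed $c>p^{3/4}$ and $\lambda=\Omega(\sqrt p/c)$.

## 7 Summary

Path counts describe ferromagnetic correlations on every finite graph, up to a rescaling of the couplings, until some pair of spins becomes strongly correlated. As a result, the path growth rate fixes the learning threshold of every monotone class.

Some questions remain. The correlation threshold in Remark 1 is exact, but the learning threshold is determined only up to constants, which we did not optimize. Above the threshold, particular classes can be harder than $e^{O(\lambda\mu)}$. Finally, our estimator uses only pairwise correlations, but it searches over the class, and we do not claim that it is efficient.

## Appendix A: Proofs for Sections 3 and 4

### A.1 Proof of Lemma 2

Take an estimator with error at most $1/4$. Some $G_i$ with $i\ge1$ is output with probability at most $1/(4m)$ under $G_0$. It is output with probability at least $3/4$ under $G_i$. By data processing, $n\kappa\ge\frac34\log(4m)-\log2\ge\frac14\log(4m)$. ∎

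### A.2 Proof of Lemma 3

Fix $T$ and drop it from the notation. Write $e^{J_{uv}x_ux_v}=e^{-J_{uv}}e^{2J_{uv}\mathbf 1[x_u=x_v]}$, expand the second exponential, and sum over the spins outside $T$. The probability of a configuration on $T$ is then proportional to the $Q_J$-probability that no component contains two opposite spins of $T$. Hence
$$F_J(A)=-\log Q_J(K_A=0)\ge0.\tag{7}$$
Let $\mathbf E$ denote expectation under $Q_{e^{-\varepsilon}J}$. The first two steps are versions of inequalities of Grimmett and Piza [16].

**Step 1: $F_J(A)\ge\varepsilon\,\mathbf EK_A$.** Let $\mathbf E_\tau$ refer to $Q_{e^\tau J}$. Differentiating (7) gives
$$\frac{d}{d\tau}F_{e^\tau J}(A)=\mathbf E_\tau|\mathbf n|-\mathbf E_\tau\big[\,|\mathbf n|\ \big|\ K_A=0\big].$$
Adding a link raises $K_A$ by at most one, so $|\mathbf n|-K_A$ is increasing. The event $\{K_A=0\}$ is decreasing. By FKG, the conditional expectation above is at most $\mathbf E_\tau[|\mathbf n|-K_A]$. So the derivative is at least $\mathbf E_\tau K_A$. This is nondecreasing in $\tau$, again by FKG. Integrate over $[-\varepsilon,0]$.

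**Step 2: $F_{e^{-2\varepsilon}J}(a)\le\mathbf EK_a/(e^\varepsilon-1)$.** Put $\theta=e^{-\varepsilon}$ and $J'=\theta J$. Sample $\mathbf n\sim Q_{J'}$ and keep each link independently with probability $\theta$, obtaining $\mathbf n'$. The law of $\mathbf n'$ has density with respect to $Q_{\theta J'}$ proportional to
$$\sum_{\boldsymbol\xi}w_{2(1-\theta)J'}(\boldsymbol\xi)\,2^{k(\mathbf n'+\boldsymbol\xi)-k(\mathbf n')}.$$
By supermodularity of $k$, this density is increasing in $\mathbf n'$. So FKG gives $Q_{\theta J'}(K_a=0)\ge\Pr(K_a(\mathbf n')=0)$. The last event occurs if all links of one minimum cut of $\mathbf n$ are discarded. By Jensen's inequality,
$$Q_{\theta J'}(K_a=0)\ge\mathbf E(1-\theta)^{K_a}\ge(1-\theta)^{\mathbf EK_a}.$$
Now use (7) and $-\log(1-\theta)\le1/(e^\varepsilon-1)$.

**Step 3: entropy against flow.** Let $A$ be the set of minus spins in $T$ under the Ising model with couplings $J$, independent of $\mathbf n$. By Definition 3, with $\mathrm{Ent}$ denoting Shannon entropy,
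$$\mathbb E_AF_J(A)=\mathrm{Ent}(x_T)+\log\Pr(x\equiv+1\text{ on }T)\le|T|\log2.\tag{8}$$
Take the weighted paths of Lemma 1. Those with exactly one endpoint in $A$ cross every cut between $A$ and $T\setminus A$, so their total weight is at most $K_A(\mathbf n)$. Any two distinct vertices of $T$ are separated by $A$ with probability at least $(1-\rho(J))/2$. Therefore
$$\mathbb E_AK_A(\mathbf n)\ge\frac{1-\rho(J)}4\sum_{a\in T}K_a(\mathbf n).$$
With Step 1 and (8), this gives
$$\sum_{a\in T}\mathbf EK_a\le\frac{4|T|\log2}{\varepsilon(1-\rho(J))}.$$
Step 2 completes the proof. ∎

### A.3 From Flip Costs to Boundaries

For $a\in S\subseteq V$, define
$$\varphi_J(a,S)=\sum_{y\in S,\ z\notin S}J_{yz}\langle x_ax_y\rangle_{S,J}.$$
The next lemma adapts the differential inequality of Duminil-Copin and Tassion [8, Lemma 2.6], and its proof follows theirs.

**Lemma 5.** *If $a\in T$, $|T|\ge2$ and $\varepsilon>0$, then $F^T_J(a)\ge2\varepsilon\min_{S:\,S\cap T=\{a\}}\varphi_{e^{-\varepsilon}J}(a,S)$.*

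*Proof.* Merge $T\setminus\{a\}$ into one vertex $g$, adding parallel couplings. This leaves the relevant values of $\varphi$ unchanged. Work in the merged model at couplings $J'=e^\tau J$, and let $\psi=\langle x_ax_g\rangle$. Then $F^T_{J'}(a)=2\operatorname{artanh}\psi$. By (3),
$$\frac{d\psi}{d\tau}=Z^{-2}\sum_{\{y,z\}}J'_{yz}\sum_{\substack{\partial\mathbf n_1=ag\Delta yz\\ \partial\mathbf n_2=\emptyset}}w(\mathbf n_1)w(\mathbf n_2)\mathbf 1[a\not\leftrightarrow g].$$
All connections refer to $\mathbf n_1+\mathbf n_2$. By parity, one of $y,z$ is connected to $a$ and the other to $g$. So $d\psi/d\tau=\sum_{(y,z)}J'_{yz}R_{yz}$ over ordered pairs, where $R_{yz}$ is the normalized contribution with $a\leftrightarrow y$ and $z\leftrightarrow g$.

Fix the component $U$ of $a$. The currents outside $U$ contribute
$$Z_{U^c}^2\langle x_zx_g\rangle_{U^c}\ge Z_{U^c}^2\langle x_zx_g\rangle^2_{U^c}.$$
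By (3), the right side is the weight of the sourceless pairs on $U^c$ with $z\leftrightarrow g$. Summing over $U$ gives
$$R_{yz}\ge Z^{-2}\sum_{\partial\mathbf n_1=ay,\ \partial\mathbf n_2=\emptyset}w(\mathbf n_1)w(\mathbf n_2)\mathbf 1[z\leftrightarrow g,\ a\not\leftrightarrow g].$$
Now fix instead the set $\mathcal S$ of vertices not connected to $g$. When $\mathcal S=S$, the currents inside $S$ contribute $Z_S^2\langle x_ax_y\rangle_S$. Hence
$$R_{yz}\ge\sum_{S\ni a,y;\ S\not\ni z,g}\langle x_ax_y\rangle_S\,\mathbf P(\mathcal S=S),$$
where $\mathbf P$ is the law of two independent sourceless currents. By (3), $\mathbf P(a\in\mathcal S)=1-\psi^2$. Thus
$$\frac{d\psi}{d\tau}\ge(1-\psi^2)\min_S\varphi_{J'}(a,S).$$
Integrate over $\tau\in[-\varepsilon,0]$, using that $\varphi$ is nondecreasing in the couplings. ∎

### A.4 Extracting a Path from a Current

**Lemma 6.** *Let $u\neq v$. For each path $\omega$ from $u$ to $v$, of length $\ell$, fix an ordering $a_1,\dots,a_{\ell+1}$ of its vertices. Fix also sets $S_1,\dots,S_\ell$ such that $S_i$ contains $a_i$ but no $a_j$ with $j>i$. Then*
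$$\langle x_ux_v\rangle_J\ge\sum_{\omega:u\to v}J^\omega\exp\Big(-2\rho(J)\sum_{i=1}^{\ell}\varphi_J(a_i,S_i)\Big).$$

*Proof.* For a current $\mathbf n$ and $a\in S$, let
$$X_{a,S}(\mathbf n)=\sum_{y\in S,\,z\notin S}\mathbf n_{yz}\,\mathbf 1[a\leftrightarrow y\text{ within }S],\qquad X_\omega=\sum_{i=1}^\ell X_{a_i,S_i}.$$

**Step 1: the mean of $X_{a,S}$.** Let $\mathbf n$ be sourceless with law $w/Z$. After removing one link from $yz$, the mean of the $(y,z)$ term equals
$$J_{yz}Z^{-1}\sum_{\partial\mathbf n=yz}w(\mathbf n)\mathbf 1[a\leftrightarrow y\text{ within }S].$$
Adding an independent sourceless current on $S$ can only enlarge this event. By (3), the term is then at most $J_{yz}\langle x_ax_z\rangle\langle x_ax_y\rangle_S$. Since $z\ne a$,
$$\mathbb EX_{a,S}\le\rho(J)\,\varphi_J(a,S).\tag{9}$$

**Step 2: a random path.** Let $\partial\mathbf m=uv$, and treat parallel links as distinguishable. Attach one loose end at $u$ and one at $v$, so that every vertex has an even number of ends. At each vertex, independently, choose a uniform perfect matching of the ends, as in random wire models [4].

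Following links and matchings from the loose end at $u$ gives a trail that finishes at the loose end at $v$. Erase its loops: start at $u$, repeatedly take the link by which the trail last leaves the current vertex, and stop at $v$. The result is a path of links $\Omega$.

Fix a path of links $\tilde\omega$ in $\mathbf m$ from $u$ to $v$, with underlying path $\omega$ and vertex set $T$. Removing it leaves a sourceless current $\mathbf n=\mathbf m-\mathbf 1_\omega$. We claim that
$$\Pr(\Omega=\tilde\omega)\ge e^{-2X_\omega(\mathbf n)}.\tag{10}$$

Condition on the matchings outside $T$. They split the links of $\mathbf n$ into closed trails avoiding $T$ and *excursions*, which are trails meeting $T$ exactly at their two ends. Call an excursion *proper* if its ends lie at different vertices. Let $j_a$ be the number of ends of proper excursions at $a$.

A proper excursion from $a_i$ to $a_j$ with $i<j$ must leave $S_i$, and its first link out of $S_i$ is counted by $X_{a_i,S_i}$. Different excursions share no links. Hence $\sum_{a\in T}j_a\le2X_\omega(\mathbf n)$.

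Each $a\in T$ also has an incoming and an outgoing end of $\tilde\omega$, counting the loose ends. Start from the incoming end, and alternately follow the matching at $a$ and the excursions that return to $a$. This stops at the outgoing end or at one of the $j_a$ proper ends. By symmetry, these $j_a+1$ outcomes are equally likely. The outcomes at different vertices of $T$ are conditionally independent.

Suppose the outgoing end is reached at every $a\in T$. Then the trail follows $\tilde\omega$ with closed detours, each meeting $T$ only at its base. So $\Omega=\tilde\omega$. This event has conditional probability
$$\prod_{a\in T}(1+j_a)^{-1}\ge e^{-\sum_aj_a}\ge e^{-2X_\omega(\mathbf n)},$$
which proves (10).

**Step 3: summation.** A path $\omega$ has $\prod_{e\in\omega}\mathbf m_e$ versions $\tilde\omega$ in $\mathbf m$. When this number is nonzero,
$$w(\mathbf m)\prod_{e\in\omega}\mathbf m_e=J^\omega w(\mathbf m-\mathbf 1_\omega).$$
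Therefore
$$Z\langle x_ux_v\rangle=\sum_{\partial\mathbf m=uv}w(\mathbf m)\sum_{\tilde\omega}\Pr(\Omega=\tilde\omega)\ge\sum_\omega J^\omega\sum_{\partial\mathbf n=\emptyset}w(\mathbf n)e^{-2X_\omega(\mathbf n)}.$$
Divide by $Z$, and apply Jensen's inequality and (9). ∎

### A.5 Proof of Theorem 1

The upper bound is (2). If $\rho=0$, then $J=0$ and there is nothing to prove. Otherwise put
$$\varepsilon=\Big(\frac\rho{1-\rho}\Big)^{1/4},\qquad J_0=e^{-3\varepsilon}J,\qquad M=\frac{2\log2}{(1-\rho)\varepsilon^3}.$$
Combine Lemma 3 with Lemma 5 at couplings $e^{-2\varepsilon}J$, and use $e^\varepsilon-1\ge\varepsilon$. Every $T$ with $|T|\ge2$ then has a vertex $a$ and a set $S$ with $S\cap T=\{a\}$ and $\varphi_{J_0}(a,S)\le M$.

Apply this to the vertex set of a path, remove $a$, and repeat. This gives an ordering and sets as in Lemma 6, with every $\varphi_{J_0}(a_i,S_i)\le M$. We have $\rho(J_0)\le\rho$ and $2\rho M=4\varepsilon\log2\le3\varepsilon$. Writing $|\omega|$ for the length of $\omega$,
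$$\langle x_ux_v\rangle_J\ge\langle x_ux_v\rangle_{J_0}\ge\sum_\omega J_0^\omega\,e^{-3\varepsilon|\omega|}=W_{e^{-6\varepsilon}J}(u,v).\qquad∎$$

### A.6 Proof of Corollary 1

Part 1 follows from (2), since $s^\ell\le s$ for $\ell\ge1$.

For part 2, Theorem 1 gives $\max_{u\ne v}W_{\alpha\lambda\mathbf 1_E}(u,v)<1$. So $\alpha s<1$, which rearranges to the claim.

For part 3, apply part 2 with $s=500>e^6$. Some pair then has correlation above $1/2$ at weight $500/\mu(G)$. Now use (4) and (5). ∎

### A.7 Proof of Theorem 2

By Corollary 1, the couplings $e^6\lambda\mathbf 1_E$ have $\rho\le1/2$. Lemma 3 with $\varepsilon=3$ shows that every $T$ with $|T|\ge2$ contains a vertex $a$ with
$$F^T_{\lambda\mathbf 1_E}(a)\le\frac{8\log2}{3(e^3-1)}<\frac1{10}.\tag{11}$$
The same holds for $G'$. Put $\delta=\mathbf 1_{E'}-\mathbf 1_E$ and $k=|E\Delta E'|$. We build a distribution $\nu$, close to $f_G$, whose correlations are shifted in the direction $\delta$.

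**Cluster representatives.** Apply (11) repeatedly to list $V$ as $b_1,\dots,b_p$, so that for $i<p$ the flip cost of $b_i$ in $T_i=\{b_i,\dots,b_p\}$ is below $1/10$. Sample $\mathbf n\sim Q^\emptyset_{\lambda\mathbf 1_E}$, and let $r(v)$ be the last listed vertex in the component of $v$. The density of $Q^\emptyset$ with respect to $Q^{T_i}$ is decreasing. So FKG and (7) give
$$\Pr(r(b_i)\ne b_i)\le Q^{T_i}(K_{b_i}>0)\le\tfrac1{10}.\tag{12}$$
Also $r(b_p)=b_p$ always.

**Sparsity.** Merging $T\setminus\{a\}$ as in Lemma 5 and using Griffiths' inequality gives $F^T(a)\ge2\lambda\deg_T(a)$. Here $\deg_T(a)$ counts the neighbors of $a$ in $T$. By (11), every $T$ therefore spans at most $|T|/(20\lambda)$ edges of $G$, and likewise of $G'$.

So every subgraph of $E\Delta E'$ has a vertex of degree at most $d=1/(5\lambda)$. Choose a second ordering of $V$ in which each $v$ has $k_v\le d$ earlier neighbors in $E\Delta E'$.

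**Biased signs.** Let $t=\lambda/8$, so that $td=1/40$. Generate $\sigma\in\{\pm1\}^V$ in the second ordering, giving $\sigma_v$ conditional mean
$$h_v=t\sum_{u\text{ before }v}\delta_{uv}\sigma_u .$$
Let $\beta=\max_{u\ne v}|\mathbb E\sigma_u\sigma_v|$. For $u$ before $v$ we have $\mathbb E\sigma_u\sigma_v=\mathbb E\sigma_uh_v$, so $|\mathbb E\sigma_u\sigma_v-t\delta_{uv}|\le\beta/40$. It follows that
$$\beta\le\tfrac{40}{39}t,\qquad\delta_{uv}\,\mathbb E\sigma_u\sigma_v\ge\tfrac{38}{39}t\quad\text{for }\{u,v\}\in E\Delta E'.\tag{13}$$
A sign of mean $h$ has divergence at most $h^2$ from a uniform sign. By the chain rule, the divergence of $\sigma$ from uniform signs is at most
$$\sum_v\mathbb Eh_v^2\le\sum_vt^2(k_v+k_v^2\beta)\le2t^2k .$$

**Conclusion.** Take $\sigma$ independent of $\mathbf n$, and let $\nu$ be the law of $x_v=\sigma_{r(v)}$. Uniform signs would give $f_G$. So $D(\nu\|f_G)\le2t^2k$ by data processing.

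Let $\{u,v\}\in E\Delta E'$. By (12), with probability at least $4/5$ both $r(u)=u$ and $r(v)=v$. On the remaining event, the bias changes the conditional mean of $x_ux_v$ by at most $\beta$. By (13),
$$\delta_{uv}\big(\mathbb E_\nu[x_ux_v]-\mathbb E_G[x_ux_v]\big)\ge\tfrac45\cdot\tfrac{38}{39}t-\tfrac15\cdot\tfrac{40}{39}t\ge\tfrac t2 .$$
Let $Y=\sum_{u<v}\delta_{uv}x_ux_v$, so that $f_{G'}\propto f_G\,e^{\lambda Y}$. The Gibbs variational inequality gives
$$\begin{aligned}D(f_G\|f_{G'})&=\log\mathbb E_Ge^{\lambda(Y-\mathbb E_GY)}\\&\ge\lambda(\mathbb E_\nu Y-\mathbb E_GY)-D(\nu\|f_G)\ \ge\ \frac{\lambda tk}2-2t^2k=\frac{\lambda^2k}{32}.\qquad∎\end{aligned}$$

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 3

**Part 1.** By Theorem 2 and (6), any two distinct graphs of $\mathcal G$ differ by at least $\lambda/16$ in some pairwise correlation. Output the graph whose correlations are closest to the empirical ones in maximum norm. It is correct if all empirical errors are below $\lambda/32$. By Hoeffding's inequality, the error probability is at most
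$$p^2\exp(-n\lambda^2/2048).\tag{14}$$
This gives the claim, and does not use monotonicity.

**Part 3.** We construct a subgraph $H_0$ of $H$, distinct vertices $a,b$, and a third vertex $a'$ that is isolated in $H_0$, such that:

- (i) $H_0+aa'$ and $H_0+ba'$ are both isomorphic to subgraphs of $H$;
- (ii) $1-\mathbb E_{H_0}[x_ax_b]\le2e^{-\lambda\mu(H)/10^5}$.

*Constructing $H_0$ when $\mu(H)<10^5$.* Take a path $b,a,a'$ in $H$, and let $H_0$ have the single edge $ab$. Then (i) is clear, and (ii) follows from $1-\tanh\lambda\le2e^{-2\lambda}$.

*Constructing $H_0$ when $\mu(H)\ge10^5$.* Put $t=1000/\mu(H)\le0.01$. By Corollary 1, some pair has $\mathbb P_t(a\leftrightarrow b)\ge1/2$. Each of $a,b$ then has degree at least $(\log2)/t$, so it has at least $0.68/t$ neighbors outside $\{a,b\}$.

On the event $a\leftrightarrow b$, choose an open path from $a$ to $b$, and add an independent percolation of rate $20t$. Scan the $H$-neighbors of $a$ on the path, starting from the end at $b$. At the first one whose edge to $a$ is open in the new percolation, shortcut the path through that edge. If there is none, keep the path. The expected number of neighbors of $a$ left on the path is at most
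$$\frac1{1-e^{-20t}}\le1+\frac1{20t}\le\frac{0.06}t .$$
Do the same at $b$, with another independent percolation of rate $20t$. This only removes vertices from the path.

Choose uniformly a neighbor $a'\ne b$ of $a$ and a neighbor $b'\ne a$ of $b$. Given the initial connection, each lies on the final path with probability at most $0.06/0.68<1/8$. Let $H_0$ be $H$ with all edges at $a'$ and $b'$ deleted. For some fixed choice of $a',b'$ we then have $\mathbb P_{41t}(a\leftrightarrow b\text{ in }H_0)\ge3/8$. By (5),
$$1-\mathbb E_{H_0}[x_ax_b]\le(5/8)^{\lfloor\lambda\mu(H)/41000\rfloor}\le2e^{-\lambda\mu(H)/10^5},$$
which is (ii). Both $H_0+aa'$ and $H_0+bb'$ are subgraphs of $H$. Exchanging $a'$ and $b'$, if they differ, turns the latter into $H_0+ba'$. This gives (i).

*Constructing the ensemble.* Let $G_0$ consist of $m$ disjoint copies of $H_0+aa'$. Obtain $G_i$ by replacing the $i$th copy with $H_0+ba'$. All these graphs lie in $\mathcal G$, by (i). Moving a leaf changes neither the partition function nor the law of the other spins. Hence
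$$D(f_{G_i}\|f_{G_0})=\lambda\tanh(\lambda)\,\big(1-\mathbb E_{H_0}[x_ax_b]\big)\le2\lambda^2e^{-\lambda\mu(H)/10^5}.$$
Lemma 2 gives the claim.

**Part 2.** For the first term, apply Lemma 2 to the empty graph and the $\binom p2$ single-edge graphs. Here (6) allows $\kappa=\lambda^2$, and $4\binom p2\ge p^2$.

For the second term, apply part 3 with $m=1$ to a graph attaining $\mu(\mathcal G)$. If that graph is a matching, use a two-edge path instead; both have $\mu=1$. ∎

### B.2 Proof of Corollary 2

For the upper bound, take $\lambda=10^{-3}/\mu$.

For the lower bound, put $s=\lambda\mu/10^5$ and $s_0=2+\log\log p$. If $s\le s_0$, use the first term of part 2. Otherwise use the second term, together with $e^s/s^2\ge e^{s_0}/s_0^2\ge(\log p)/s_0^2$.

The last statement follows from part 3, since $e^y\ge y^2$ for all $y>0$. ∎

### B.3 Proof of Lemma 4

The upper bound follows from (1) and $N_\ell(u,v)\le(A_G^\ell)_{uv}\le\|A_G\|^\ell$.

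For the lower bound, take $\lambda=1/(2\mu(G))$, so that $\rho\le1/2$. With $T=V$, (8) reads
$$\lambda\sum_{\{u,v\}\in E}(1-\langle x_ux_v\rangle)\le p\log2 .$$
Hence $\bar d\le8\log2\cdot\mu(G)\le6\mu(G)$. ∎

### B.4 Proofs of Corollaries 3, 4 and 5

**Corollary 3.** In $\mathcal G_{p,\eta}$ we have $N_1\le1$ and $N_\ell\le\eta$, so $\mu\le2\sqrt\eta$ by (1). Let $j=\lfloor\eta/2\rfloor$. The graph $K_{2,j}$ has at most $\max(j,2j-2)\le\eta$ paths between any two vertices, and $\mu(K_{2,j})\ge\sqrt j$.

In $\mathcal G_{p,\eta,\gamma}$, cutting a path into pieces of length $\gamma$ gives $N_\ell\le\eta(\eta p)^{\ell/\gamma}$. So $\mu=O(p^{1/\gamma})$. For $\gamma\in\{2,3,5\}$ and each prime power $q$, generalized polygons give a $(q+1)$-regular graph of girth $2\gamma+2$ on $2(1+q+\dots+q^\gamma)$ vertices [10]. It has at most one path of length at most $\gamma$ between any two vertices. Take $q$ to be the largest power of two for which this graph fits, and apply Lemma 4.

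**Corollary 4.** By the Erdős–Sachs theorem [10], there is a $d$-regular graph $H$ of girth at least $g$ on at most $4\sum_{i=1}^{g-2}(d-1)^i\le d^g$ vertices. Lemma 4 gives $d/6\le\mu(H)\le\mu(\mathcal G_{p,g,d})\le2d$. Apply part 3 of Theorem 3 with $m=\lfloor\sqrt p\rfloor$.

**Corollary 5.** The norm $\|A_G\|$ is at most the maximum degree, and at most $\sqrt{2|E|}$. Planar graphs have at most $3p$ edges. So Lemma 4 gives all three upper bounds. The first two lower bounds follow from Lemma 4 applied to the largest admissible clique. The third follows from $K_{2,p-2}$. ∎

## Appendix C: Proofs for Section 6

### C.1 Proof of Theorem 4

Condition on an isomorphism type in $\mathcal A$, and fix a representative $H$. Then $G$ is distributed as $\pi(H)$ for a uniform permutation $\pi$.

Let $a,b$ be the pair given by part 3 of Corollary 1 for $H$. Both have degree at least $\mu(H)(\log2)/1000\ge\mu_0/1500$, so they are not twins. Exchanging them therefore gives a graph $H'\ne H$.

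We have $f_H(x)=f_{H'}(x)$ whenever $x_a=x_b$. So the two laws of $n$ samples agree on a set of probability at least $1-n2^{-\lfloor\lambda\mu_0/1000\rfloor}$. For every $\pi$, the error probabilities at $\pi(H)$ and $\pi(H')$ thus sum to at least this number. Both graphs are uniform on the isomorphism class. Average over $\pi$, and then over the type. ∎

### C.2 Proof of Corollary 6

By Chernoff bounds, with probability $1-o(1)$ the average degree is at least $6c/7$ and the maximum degree is at most $3c$. Then $c/7\le\mu(G)\le6c$ by Lemma 4.

Put $q=c/p\le1/2$. Two given vertices are twins with probability $(1-2q(1-q))^{p-2}\le e^{-c(1-2/p)}$. Since $c\ge3\log p$, with probability $1-o(1)$ there are no twins.

Part 1 follows from (14), applied to the class of all graphs with $\mu\le6c$. Part 2 follows from Theorem 4 with $\mu_0=c/7$. ∎
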